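# Sample Complexity of Semirandom Basis Learning for the Sparse Signal in Noise Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown orthonormal basis of $\mathbb R^N$ is to be learned from $S$-sparse signals observed in white Gaussian noise of unit variance. A fixed fraction $\alpha\in(0,1)$ of the signals have arbitrary $S$-sparse coefficients. The others have uniformly random supports of size $S$ and $\mathcal N(0,\xi^2)$ coefficients. For $\log^2N\le\xi\le S\le\alpha N/16$, we show that the number of samples needed to recover every basis vector to a small fixed accuracy is, up to factors polynomial in $N$,**

$$\exp\Big(\Big(\frac{4}{\sqrt\pi}+o(1)\Big)\frac S\xi\sqrt{\log\frac{N\xi}{S}}\Big).$$

**To first order in the exponent, this is the inverse square of the probability of exact support recovery in a known basis. Without the arbitrary signals, polynomially many samples suffice. The exponent is attained, by a computationally inefficient method, using a bounded unbiased estimator of zero. We also prove a lower bound exponential in $S/\max\{1,\xi\}$ for all dictionaries, including overcomplete ones, whose $S$-column submatrices have bounded norm.**

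***Index Terms*—Sparsity, dictionary learning, semirandom model, sample complexity, unbiased estimation, incidental parameters, support recovery.**

## I. Introduction

We study how many observations

$$\mathbf y_i=\mathbf U\mathbf x_i+\mathbf w_i,\qquad i=1,\dots,n, \tag{1}$$

are needed to determine an unknown orthogonal matrix $\mathbf U\in\mathbb R^{N\times N}$. The noise vectors $\mathbf w_i\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent, and the unknown coefficient vectors satisfy

$$\mathbf x_i\in\mathcal X_S\triangleq\{\mathbf x:\|\mathbf x\|_0\le S\}. \tag{2}$$

For known $\mathbf U$, each observation follows the *sparse signal in noise model* (SSNM). Schmutzhard, Jung, and Hlawatsch [1] determined the minimum variance in that model when the bias is prescribed on all of $\mathcal X_S$; see also [2]. For unknown $\mathbf U$, such a constraint arises by itself. Every observation brings a new nuisance parameter [3], and averaging removes variance but not bias.

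Dictionary learning has been analyzed under two kinds of assumptions. With random coefficients, polynomially many samples suffice in a variety of models [4–6], and the minimax lower bounds of [7] are also polynomial. Local guarantees with noise and a limited amount of outliers were given in [8], and recent resolution limits [9] assume a specified family of coefficient laws. With deterministic coefficients, sufficiently varied noiseless data determine the dictionary [10], and bounded noise causes an error proportional to the noise level [11]. Closest to our setting is the *semirandom* model of Awasthi and Vijayaraghavan [12], in which some supports are random and the others arbitrary. They obtain polynomial-time recovery, but their nonzero values remain random. To our knowledge, the sample complexity with arbitrary values and Gaussian noise was not known.

Here we determine its exponent, including the constant, when the random signals have Gaussian coefficients of standard deviation $\xi\in[\log^2N,S]$ and $S$ is at most a small multiple of $N$. In this range, the sample complexity is polynomial if and only if $\xi$ is at least of order $S/\sqrt{\log N}$. Thus, signals that are exactly $S$-sparse in the correct basis can turn a polynomial problem into one whose cost is exponential in $S/\xi$.

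The upper bound rests on the unbiased estimators of zero of the SSNM, which form the orthogonal complement of the space described in [1]. Fitting an algebraic set through unbiased estimates of its equations is a known idea [13]. What we need is such an estimate with a very small supremum norm. For the lower bound, we imitate a random sparse vector by a signed mixture of strictly sparser ones. This combines three known devices in a multiscale construction: Chebyshev moment matching (e.g., [14]), the smoothing of discrete Gaussians [15], and the invisibility of a weak spike among many noise entries [16].

Section II states the results. Section III constructs the estimator of zero, and Section IV derives the upper bound from it. Section V develops the imitation, which yields the lower bounds in Section VI.

## II. The Semirandom Model and Main Results

### A. Sample Complexity

Let $G\triangleq\mathcal N(0,\xi^2)$. Let $\Gamma$ be the law of a vector whose support is uniformly distributed among the sets of size $S$ and whose nonzero entries are independent with law $G$. In the semirandom model, the $\mathbf x_i$ are independent of each other and of the noise, and

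$$\mathbf x_i\sim(1-\alpha)\,\Gamma+\alpha\,\delta_{\mathbf a_i}, \tag{3}$$

where the $\mathbf a_i\in\mathcal X_S$ are unknown and deterministic. Their size is not restricted. The numbers $S$, $\xi$, and $\alpha$ are known.

The error of a basis $\mathbf V$ is measured on its columns by

$$d(\mathbf V,\mathbf U)\triangleq\max_k\min_{j,\pm}\|\mathbf u_k\pm\mathbf v_j\|_2 .$$

The *sample complexity* $n^*(\epsilon)$ is the least $n$ for which some estimator satisfies $d(\hat{\mathbf U},\mathbf U)\le\epsilon$ with probability at least $3/4$, for all $\mathbf U$ and all $\mathbf a_1,\dots,\mathbf a_n$.

### B. Results

Define

$$\rho\triangleq\frac S\xi,\qquad T\triangleq\sqrt{2\log\frac N\rho},\qquad H\triangleq\sqrt{\frac2\pi}\,\rho\,T .$$

Let $P_{\rm ex}$ be the probability that the $S$ entries of $\mathbf x+\mathbf w$ with largest modulus form the support of $\mathbf x\sim\Gamma$.

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1)$, $\delta>0$, $0<\epsilon\le1/4$, $N\ge N_0(\alpha,\delta)$, and

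$$\log^2N\le\xi\le S\le\alpha N/16. \tag{4}$$

1.) The sample complexity satisfies

$$N^{-C}e^{(2-\delta)H}\le n^*(\epsilon)\le\epsilon^{-4}N^Ce^{(2+\delta)H}.$$

2.) The probability of exact support recovery satisfies

$$e^{-(1+\delta)H}\le P_{\rm ex}\le e^{-(1-\delta)H}.$$

The second result is nonasymptotic and allows a general matrix in place of $\mathbf U$.

*Theorem 2:* Let $\alpha\in(0,1)$, $\xi>0$, and $3\le S\le\alpha N/16$. Let $\mathbf D$ have $N$ columns and any number of rows, and suppose that its $S$-column submatrices have spectral norm at most $\kappa$. Let $\mathbf D'$ arise from $\mathbf D$ by any invertible recombination of the first two columns. If a test distinguishes $\mathbf D$ from $\mathbf D'$ with both error probabilities at most $1/4$ for all $\mathbf a_i$, then

$$n\ge\exp\Big(\frac{S-1}{150\max\{1,\kappa\xi\}}\Big).$$

We add three comments.

1.) Under (4) and for fixed $\epsilon$, Theorem 1 gives $n^*=P_{\rm ex}^{-2+o(1)}$ up to polynomial factors. Moreover, $n^*$ is polynomial in $N$ exactly when $H=O(\log N)$, i.e., when $S/\xi=O(\sqrt{\log N})$. Since noise can always be added, $n^*$ remains polynomial for $\xi>S$.

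2.) The exponential factor is caused by the arbitrary signals. For $\alpha=0$ and $\mathbf Q=\mathbf V^T\mathbf U$, conditioning on the support gives

$$\mathsf E\|\mathbf V^T\mathbf y\|_4^4=\text{const}+3\xi^4\frac{S(N-S)}{N(N-1)}\sum_{j,k}Q_{jk}^4 .$$

The sum equals $N$ at $\mathbf V=\mathbf U$ and is at most $N-\epsilon^2/2$ if $d(\mathbf V,\mathbf U)>\epsilon$. Hence maximizing the empirical fourth moment, as in [6], needs only polynomially many samples when $1\le\xi\le N$.

3.) Theorem 2 applies already to the fraction $\alpha=16S/N$. It also covers $\xi<\log^2N$, where we do not determine the exact exponent.

### C. Conventions

Throughout, $Z$ is a standard normal variable and $\phi$ is the standard normal density of the appropriate dimension. We put $\beta\triangleq1-\alpha$ and $\zeta\triangleq\min\{\delta,1\}/10$. For a signed measure, $\|\cdot\|$ is the total variation norm.

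In the proof of Theorem 1, $N$ is large. Asymptotic statements are uniform under (4) but may depend on $\alpha$ and $\zeta$. By (4), $\rho\ge1$ and $2\log\xi\le T^2\le2\log N$. Therefore

$$T\to\infty,\qquad\rho=o(H),\qquad T\log N=o(\xi). \tag{5}$$

We also use the following elementary fact. If $u(x)$ is even and nondecreasing in $|x|$, then

$$\mathsf E\,u(a+sZ)\ge\mathsf E\,u(sZ)\quad\text{for all }a,s. \tag{6}$$

*Proof of Theorem 1, part 2:* Let $q\triangleq\mathsf P\{|Z|>T\}\le e^{-T^2/2}=\rho/N$. The level $T$ separates the signal entries from the noise entries with probability at least $(1-H/S)^S(1-q)^N=e^{-(1+o(1))H}$.

Conversely, recovery implies that all signal entries exceed $(1-\zeta)T$ in modulus or that no noise entry does. The first event has probability $e^{-(1-\zeta+o(1))H}$. The second has probability $o(e^{-H})$, because $N\,\mathsf P\{|Z|>(1-\zeta)T\}\ge\rho\,e^{\zeta T^2/2}$. ∎

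## III. A Bounded Unbiased Estimator of Zero

By [1, Th. 1], the likelihood ratios of the SSNM at $\mathbf x_0=\mathbf 0$ span the Hermite products that involve at most $S$ coordinates. The unbiased estimators of zero are therefore generated by products of at least $S+1$ centered functions of distinct coordinates. We combine such products so that the result stays small. Let

$$\chi(y)\triangleq\frac{1\{|y|>T\}-q}{1-q},\qquad f(x)\triangleq\mathsf E\,\chi(x+Z).$$

The function $f$ is even and increasing in $|x|$, with $f(0)=0$ and $f<1$. Define

$$\Psi(\mathbf y)\triangleq\sum_{J:\,|J|>S}\ \prod_{j\in J}\chi(y_j)\prod_{j\notin J}\big(1-\chi(y_j)\big),$$

and let $F(\mathbf x)\triangleq\mathsf E\,\Psi(\mathbf x+\mathbf w)$. We write $K_t(\mathbf y)$ for the number of indices $j$ with $|y_j|>t$.

*Lemma 1:* 1.) $\Psi$ is a function of $K_T$, and $|\Psi|\le e^{3\rho}$.

2.) $F$ vanishes on $\mathcal X_S$, and $F(\mathbf x)\ge\prod_{j\in J}f(x_j)\ge0$ whenever $|J|=S+1$.

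3.) $f(x)\ge\min\{x^2,1\}/N$ and $\int(1-f(x))\,dx=2T/(1-q)$.

*Proof:* $\Psi$ is a symmetric function of the indicators $1\{|y_j|>T\}$, and

$$|\Psi|\le\prod_j\big(|\chi(y_j)|+|1-\chi(y_j)|\big)\le\Big(\frac{1+q}{1-q}\Big)^N\le e^{3\rho}.$$

By independence, $F(\mathbf x)$ is the probability that more than $S$ indices are retained when each $j$ is retained independently with probability $f(x_j)$. This proves part 2.

For $0\le x\le1$,

$$(1-q)f'(x)=2\phi(T)e^{-x^2/2}\sinh(Tx)\ge2x\,e^{-T^2/2}\ge2x/N .$$

Finally, $1-f(x)=\mathsf P\{|x+Z|\le T\}/(1-q)$, which gives the integral. ∎

The factor $g(\mathbf x_0)$ in the minimum variance formula [1, eq. (16)] has a similar meaning. For unit noise variance, it is the probability of losing a support index when the retention probabilities are $1-e^{-x_{0,j}^2}$.

## IV. The Upper Bound

### A. The Estimator

The mean $F$ can be very small for a vector whose energy is spread thinly over many entries. We exclude bases that spread the signals in this way by a second statistic. Let $\Phi(\mathbf y)$ be the sum of the $N-S$ smallest among the numbers $\min\{y_j^2,\xi^2\}$, that is,

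$$\Phi(\mathbf y)=\int_0^\xi2t\,\big(K_t(\mathbf y)-S\big)_+\,dt .$$

The estimator is

$$\hat{\mathbf U}\in\operatorname*{argmin}_{\mathbf V\ \text{orthogonal}}\ \sum_i\Psi(\mathbf V^T\mathbf y_i)\quad\text{subject to}\quad\frac1n\sum_i\Phi(\mathbf V^T\mathbf y_i)\le N. \tag{7}$$

If no $\mathbf V$ is feasible, we set $\hat{\mathbf U}=\mathbf I$.

Each set $\{\mathbf y:K_t(\mathbf V^T\mathbf y)=k\}$ is determined by $k$ and $2N$ half-spaces. These sets have at most $(N+1)(m+1)^{2N(N+1)}$ traces on $m$ points, so their VC dimension is $O(N^3)$. For a class of VC dimension $v$, the expected largest deviation of the empirical frequencies from their means is $O(\sqrt{v/n})$ [17, Th. 8.3.23]. The proof of that bound, by symmetrization, requires only independence.

Hence, with probability at least $3/4$, all these deviations are at most $\Delta_n\triangleq C_1\sqrt{N^3/n}$, with $C_1$ absolute. We work on this event and take

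$$n=\big\lceil\epsilon^{-4}N^{34}e^{(2+5\zeta)H}\big\rceil. \tag{8}$$

Uniformly in $\mathbf V$, the averages of $\Phi$ and $\Psi$ then differ from their means by at most $\xi^2N^2\Delta_n\le1$ and $(N+1)e^{3\rho}\Delta_n$, respectively.

On $\mathcal X_S$ we have $\mathsf E\,\Phi(\mathbf x+\mathbf w)\le N-S$, so $\mathbf U$ is feasible. Put $\mathbf Q\triangleq\hat{\mathbf U}^T\mathbf U$; this matrix is held fixed in all expectations below. Comparing $\hat{\mathbf U}$ with $\mathbf U$ in (7) and using Lemma 1, we obtain

$$\beta\,\mathsf E_{\mathbf x\sim\Gamma}F(\mathbf Q\mathbf x)\le2(N+1)e^{3\rho}\Delta_n. \tag{9}$$

We will contradict (9) under the assumption $d(\hat{\mathbf U},\mathbf U)>\epsilon$.

### B. Consequence of the Constraint

Given its support $A$, a vector $\mathbf x\sim\Gamma$ satisfies $\mathbf Q\mathbf x\sim\mathcal N(\mathbf 0,\xi^2\boldsymbol\Pi)$. Here $\boldsymbol\Pi$ is an orthogonal projection of rank $S$, with $\Pi_{jj}=\sum_{a\in A}Q_{ja}^2$. Let $s_0\triangleq T/\xi$.

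*Lemma 2:* For $s_0\le s\le1$,

$$\mathsf E_A\sum_j\min\{\Pi_{jj},s^2\}\le Ss^2+\frac{30}{\beta}\,S\,s_0^{2/3}s^{4/3}.$$

*Proof:* Let $T\le\lambda\le\xi$. Then

$$\Phi(\mathbf y)\ge\sum_j\min\{y_j^2,\lambda^2\}-S\lambda^2 .$$

Since $\mathsf P\{Z^2>t\}\le e^{-t/2}$, we also have $N\,\mathsf E\min\{Z^2,\lambda^2\}\ge N-2\rho$.

Taking $\lambda=T$ and using (6), we see that $\Phi$ has mean at least $N-2\rho-ST^2$ for every signal. By feasibility, its mean averaged over all observations is at most $N+1$. Its mean for the signal $\mathbf Q\mathbf x$ with $\mathbf x\sim\Gamma$ is therefore at most $N+(1+2\rho+ST^2)/\beta$. With

$$\psi(v)\triangleq\mathsf E\min\{(1+\xi^2v)Z^2,\lambda^2\}-\mathsf E\min\{Z^2,\lambda^2\},$$

this yields, for every $\lambda\in[T,\xi]$,

$$\mathsf E_A\sum_j\psi(\Pi_{jj})\le S\lambda^2+2ST^2/\beta .$$

The function $\psi$ is concave and increasing with $\psi(0)=0$. Hence $\min\{v,s^2\}\le s^2\psi(v)/\psi(s^2)$.

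Now let $u\triangleq(s_0/s)^{2/3}\le1$ and choose $\lambda=T/\sqrt u=u\xi s$. Then

$$\psi(s^2)\ge\lambda^2\,\mathsf P\{|Z|>u\}-1\ge\lambda^2(1-0.9u).$$

The expectation in the lemma is thus at most

$$Ss^2\,\frac{1+2u/\beta}{1-0.9u}\le Ss^2\,(1+30u/\beta).\qquad∎$$

### C. Selection of $S+1$ Coordinates

Suppose that $d(\hat{\mathbf U},\mathbf U)>\epsilon$. In some column $a$ of $\mathbf Q$, the entry $Q_{ja}$ of largest modulus then satisfies $1/N\le Q_{ja}^2\le1-\epsilon^2/2$. Row $j$ has unit norm, so $Q_{jb}^2\ge\epsilon^2/(2N)$ for some $b\ne a$.

The event $\{a\in A,\ b\notin A\}$ has probability at least $1/N$. Let $\mathsf E'$ denote expectation conditional on it. On this event, both $\Pi_{jj}$ and $1-\Pi_{jj}$ are at least $\epsilon^2/(2N)$. Every index set $J$ of size $S$ therefore satisfies

$$\sum_{i\notin J}\Pi_{ii}=\sum_{i\in J}(1-\Pi_{ii})\ge\frac{\epsilon^2}{2N}. \tag{10}$$

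Fix such a support and let $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Pi)$. Choose $j_1,\dots,j_S$ successively so that $g_{j_k}$ has the largest conditional variance given $g_{j_1},\dots,g_{j_{k-1}}$, and call this variance $s_k^2$. After $k$ steps, the conditional covariance is a projection of rank $S-k$. Hence

$$1\ge s_1\ge\dots\ge s_S\ge N^{-1/2}.$$

By (10), there is a further index $j_0$ with $\Pi_{j_0j_0}\ge\epsilon^2/(2N^2)$.

Let $r(s)$ be the number of $k$ with $s_k\le s$. After $S-r(s)$ steps, the conditional covariance has trace $r(s)$, and its $i$th diagonal entry is at most $\min\{\Pi_{ii},s^2\}$. It vanishes at the indices already chosen, each of which has $\Pi_{ii}>s^2$. Thus

$$\sum_i\min\{\Pi_{ii},s^2\}\ge(S-r(s))\,s^2+r(s).$$

A uniform support can be turned into a uniform support containing $a$ but not $b$ by at most two random exchanges of elements. Each exchange raises the left side by at most $1$. Lemma 2 therefore gives

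$$\mathsf E'r(s)\le\frac{30\beta^{-1}S\,s_0^{2/3}s^{4/3}+2}{1-s^2},\qquad s_0\le s<1. \tag{11}$$

### D. A Lower Bound on the Mean of $\Psi$

Given $A$, represent $\mathbf Q\mathbf x$ as $\mathbf z=\xi'\mathbf g+\mathbf g'/(2N)$, where $\mathbf g'$ is an independent copy of $\mathbf g$ and $\xi'^2=\xi^2-1/(4N^2)$.

Condition on $\mathbf g$. By Markov's inequality, $\|\mathbf g'\|_\infty/(2N)\le N^{-1/2}$ with probability at least $3/4$. By (6), $|z_{j_0}|\ge\Pi_{j_0j_0}^{1/2}/(4N)$ with probability at least $0.6$, and then $f(z_{j_0})\ge\epsilon^2/(32N^5)$. Put $\tilde f(x)\triangleq f\big((|x|-N^{-1/2})_+\big)$. Lemma 1 gives

$$\mathsf E\{F(\mathbf z)\mid A\}\ge\frac{\epsilon^2}{100N^5}\,\mathsf E\prod_{k=1}^S\tilde f(\xi'g_{j_k})\ge\frac{\epsilon^2}{100N^5}\exp\Big(-\sum_kc(s_k)\Big), \tag{12}$$

where $c(s)\triangleq-\log\mathsf E\tilde f(\xi'sZ)$. The last step uses successive conditioning and (6).

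Part 3 of Lemma 1 provides two bounds on $c$. First, if $s\ge N^{-1/2}$ and $|Z|\ge1/2$, then $\tilde f(\xi'sZ)\ge N^{-2}$. Hence $c(s)\le3\log N$. Second, bounding the normal density by its maximum,

$$1-\mathsf E\tilde f(\xi'sZ)\le\frac ps,\qquad p\triangleq\sqrt{\frac2\pi}\ \frac{N^{-1/2}+T/(1-q)}{\xi'}=(1+o(1))\frac HS .$$

For $s\ge s_0$ we have $p/s\le0.9$, so $c(s)\le3p/s$. For $s>1-\zeta$ we have $c(s)\le(1+o(1))\,p/(1-\zeta)$. Splitting the sum at $s_0$ and $1-\zeta$,

$$\sum_kc(s_k)\le\frac{(1+o(1))H}{1-\zeta}+3p\Big[\frac{r(1-\zeta)}{1-\zeta}+\int_{s_0}^{1-\zeta}\frac{r(s)}{s^2}\,ds\Big]+3r(s_0)\log N .$$

By (11), the middle term has $\mathsf E'$-expectation $O(pSs_0^{2/3}+p/s_0)=o(H)$. The last term has expectation at most $O(Ss_0^2\log N)+7\log N$, and $Ss_0^2\log N=o(H)$ by (5). Altogether,

$$\mathsf E'\sum_kc(s_k)\le(1+2\zeta)H+7\log N .$$

Applying Jensen's inequality in (12) and including the probability of the conditioning event, we get

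$$\mathsf E_{\mathbf x\sim\Gamma}F(\mathbf Q\mathbf x)\ge\epsilon^2N^{-14}e^{-(1+2\zeta)H}.$$

Since $\rho=o(H)$, this contradicts (9) for the sample size (8). The upper bound of Theorem 1 follows. ∎

## V. Imitation by Sparser Vectors

We now decompose product laws of amplitudes as $M+R+E$. The signed measure $M$ will be carried by vectors with a zero entry and have bounded norm. The remainder $R$ will have small norm, and $E$ will be negligible after noise is added.

### A. An Extrapolation Step

Let $G'$ be a probability measure on $\mathbb R$ with $G'(\{0\})\ge\eta$, and put $\Delta\triangleq G'-G$. For $J\subseteq\{1,\dots,m\}$, let $\Delta_J$ be the product measure with factor $\Delta$ at the indices in $J$ and factor $G$ elsewhere.

*Lemma 3:* Let $k\ge0$ be an integer, $0<\tau<1$, and $b\triangleq\big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\big)^k$. Then $G^{\otimes m}=M+R+E$, where $M$ is carried by vectors with a zero entry, and

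$$\|M\|\le b,\qquad\|R\|\le b\,e^{-m\eta\tau},\qquad E=\sum_{|J|>k}\gamma_J\Delta_J\ \text{ with }|\gamma_J|\le b .$$

*Proof:* Let $t_0,\dots,t_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[\tau,1]$, with $t_0=1$ if $k=0$. Let $c_i$ be the values at $0$ of the associated Lagrange polynomials. These alternate in sign, so $\sum_i|c_i|$ equals the modulus of that Chebyshev polynomial at $0$, which is at most $b$. Also, $\sum_ic_it_i^j$ equals $1$ for $j=0$ and vanishes for $1\le j\le k$. Expanding the products, we see that

$$E\triangleq G^{\otimes m}-\sum_ic_i\,(G+t_i\Delta)^{\otimes m}$$

has the stated form. Let $M$ and $R$ be the restrictions of the last sum to the vectors with and without a zero entry. Each $G+t_i\Delta$ is a probability measure with an atom of mass at least $\eta\tau$ at $0$. This gives both norm bounds. ∎

Such decompositions can be chained. If consecutive blocks of coordinates have decompositions $M_l+R_l+E_l$, their product equals

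$$\sum_l\Big(\bigotimes_{l'<l}R_{l'}\Big)\otimes(M_l+E_l)\otimes G^{\otimes\text{rest}}\ +\ \bigotimes_lR_l . \tag{13}$$

The small remainder of one block thus pays for a large norm in the next.

### B. Hiding a Zero Below the Noise Resolution

The next lemma does not assume (4).

*Lemma 4:* Let $\xi\ge1$, $m\ge2$, and $0<h\le1/2$. Then $G^{\otimes m}=M+R+E$, where $M$ is carried by vectors with a zero entry, and

$$\|M\|\le2,\qquad\|R\|\le e^{-mh/(36\xi)},\qquad\|E*\phi\|_1\le2e^{-m/(300\xi h)} .$$

*Proof:* Let $G_h$ be the probability measure on $h\mathbb Z$ with weights proportional to $\phi$. We have $\phi(x)\phi(y-x)=\phi_2(y)\,\phi_{1/2}(x-y/2)$, where subscripts denote variances. Poisson summation therefore gives

$$G_h(\{0\})\ge h/3,\qquad\Big|\frac{G_h*\phi}{\phi_2}-1\Big|\le3e^{-\pi^2/h^2}.$$

Since $G\ge\xi^{-1}\mathcal N(0,1)$, the measure $G'\triangleq G+\xi^{-1}\big(G_h-\mathcal N(0,1)\big)$ is a probability measure. With $\eta\triangleq h/(3\xi)$, it satisfies $G'(\{0\})\ge\eta$ and $\|\Delta*\phi\|_1\le\eta\,e^{-7/h^2}$.

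First consider a single block of $m'$ coordinates, and put $a\triangleq m'\eta$. Lemma 3 with $\tau=1/2$ and $k=\lfloor a/100\rfloor$ has $b\le6^k$. Hence

$$\|M\|\le e^{a/50},\qquad\|R\|\le e^{-a/3}, \tag{14}$$

and $\|M\|\le1$ if $a<100$. For $j>k$ we have $a^j/j!\le(100e)^j$. Therefore

$$\|E*\phi\|_1\le\sum_{j>k}\big(600e\cdot e^{-7/h^2}\big)^j\le e^{-4(k+1)/h^2}\le e^{-m'/(75\xi h)}. \tag{15}$$

We now use blocks $l=0,\dots,L$ with sizes and spacings

$$m_l\triangleq2^l\lfloor m2^{-L-1}\rfloor,\qquad h_l\triangleq2^{l-L}h .$$

Then $a_l\triangleq m_lh_l/(3\xi)=4^la_0$. Choose $L\ge0$ minimal such that $a_0<100$. If $L\ge1$, minimality gives $a_0\ge16$. In all cases $m_L\ge m/4$ and $\sum_lm_l\le m$. Unused coordinates keep their factor $G$.

Insert (14) into (13). The terms containing some $M_l$ have total norm at most

$$1+\sum_{l\ge1}e^{a_l/50-a_l/12}\le2 .$$

The final remainder has norm at most $e^{-a_L/3}\le e^{-mh/(36\xi)}$. The ratio $m_l/h_l\ge m/(4h)$ does not depend on $l$, so (15) is at most $e^{-m/(300\xi h)}$ in every block. The norms of the factors preceding the $E_l$ sum to at most $2$, which proves the last bound. ∎

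### C. Hiding Small Entries Among the Noise Entries

Lemma 4 holds even if the support is revealed. To reach the sharp constant, we also use the uncertainty of the positions. Let $\Gamma'$ be the analogue of $\Gamma$ on $\mathbb R^{N-2}$ with $S-1$ nonzero entries.

*Lemma 5:* Under (4) and for large $N$, we have $\Gamma'=M+R+E$ with the following properties.

1.) $M$ is carried by $\mathcal X_{S-2}$, and $\|M\|\le4$.

2.) $R$ is carried by vectors within distance $3T$ of $\mathcal X_{S-2}$, and $\|R\|\le e^{-(1-4\zeta)H}$.

3.) $\|E*\phi\|_1\le e^{-2H}$.

*Proof:* For a signed measure $\nu$ on $\mathbb R^{S-1}$, let $\langle\nu\rangle$ be obtained by placing the coordinates at uniformly random distinct positions in $\mathbb R^{N-2}$. Then $\Gamma'=\langle G^{\otimes(S-1)}\rangle$ and $\|\langle\nu\rangle*\phi\|_1\le\|\nu*\phi\|_1$.

Let $G'$ be obtained from $G$ by moving all mass in $\{|x|\le(1-\zeta)T\}$ to $0$. The mass moved is

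$$\eta=(1-\zeta+o(1))\,H/S\le T/\xi,$$

and $\Delta=G'-G$ has norm $2\eta$.

*Step 1: invisibility of $\Delta$.* Place one entry $x$, with $|x|\le(1-\zeta)T$, at a random one of $L$ positions, where $\log L\ge(1-\zeta/2)T^2/2$. The likelihood ratio with respect to pure noise is an average of $L$ independent copies of $\ell=e^{xZ-x^2/2}$. Truncating at $\ell=L$ bounds the $L^1$ distance from pure noise by

$$2\,\mathsf E\{\ell;\ell>L\}+\big(\mathsf E\{\ell^2;\ell\le L\}/L\big)^{1/2}\le2\gamma+\sqrt\gamma,$$

where

$$\gamma\triangleq L^{-\zeta}\,\mathsf E\,\ell^{1+\zeta}=L^{-\zeta}e^{\zeta(1+\zeta)x^2/2}\le e^{-\zeta^2T^2/4}.$$

The distance is thus at most $\theta\triangleq3e^{-\zeta^2T^2/8}$.

Now let $1\le j\le\rho T^2$, and let $\nu$ be any signed measure on the other $S-1-j$ coordinates. We claim that

$$\|\langle\nu\otimes\Delta^{\otimes j}\rangle*\phi\|_1\le\|\nu\|\,(\eta\theta)^j. \tag{16}$$

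Fix the values and positions of the other coordinates. At least $N/2$ positions remain free. The $j$ missing positions can be generated by drawing $j$ disjoint random sets of $L=\lfloor N/(2j)\rfloor$ free positions, and then one position in each set. This $L$ is large enough, because $N/j\ge e^{T^2/2}/T^2$. Given the sets, the measure is a product, and (16) follows.

*Step 2: three blocks.* Use (13) with block sizes $m_1=m_2=\lceil\zeta S\rceil$ and $m_3=S-1-m_1-m_2$. On the first block, apply Lemma 4 with $h=T^{-5/4}$. This gives

$$\|R_1\|\le e^{-\zeta\rho T^{-5/4}/36},\qquad\|E_1*\phi\|_1\le2e^{-\zeta\rho T^{5/4}/300}.$$

On the other two blocks, apply Lemma 3 with the present $G'$ and $k=\lfloor\rho T^{-3/4}\rfloor$. Take $\tau_2=T^{-3/2}$ and $\tau_3=1-\zeta$. Then

$$b_2\le e^{3\rho T^{-3/2}},\qquad\|R_2\|\le b_2\,e^{-\zeta\rho T^{-1/2}/2},\qquad b_3\le(4/\zeta)^{\rho T^{-3/4}}.$$

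Comparing powers of $T$ shows that

$$\|R_1\|\,b_2\le1,\qquad\|R_2\|\,b_3\le1. \tag{17}$$

The terms of (13) containing some $M_l$ therefore have total norm at most $4$. After random placement, they define $M$.

*Step 3: the error terms.* The contribution of $E_1$ is $o(e^{-2H})$. By (16), (17), and $m_l\eta\le\rho T$, each of $E_2$ and $E_3$ contributes at most

$$\sum_{k<j\le\rho T^2}\frac{(\rho T\theta)^j}{j!}+\sum_{j>\rho T^2}\frac{(2\rho T)^j}{j!}\le2e^{-\zeta^2\rho T^{5/4}/9}+2e^{-\rho T^2}=o(e^{-2H}).$$

Here we used $j!\ge(j/e)^j$ and $k+1>\rho T^{-3/4}$.

*Step 4: the remainder.* By (17),

$$\|R_1\otimes R_2\otimes R_3\|\le e^{-m_3\eta(1-\zeta)}\le e^{-(1-4\zeta)H},$$

since $(1-2\zeta)(1-\zeta)^2>1-4\zeta$. Consider the part of this product on which all entries of the third block exceed $3T$ in modulus. Every $G+t\Delta$ agrees with $G$ on $\{|x|>3T\}$. By the construction in Lemma 3 and by (17), this part has norm at most

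$$G(\{|x|>3T\})^{m_3}\le e^{-(2.4-o(1))H}.$$

We move it to $E$. On the rest, some entry has modulus at most $3T$, which proves part 2. ∎

## VI. The Lower Bounds

### A. Two Hypotheses

Let $\mathbf B$ act invertibly on the first two coordinates and as the identity on the others. We compare a dictionary $\mathbf D$ with $\mathbf D\mathbf B$. The set $\mathcal Y\triangleq\mathbb R^2\times\mathcal X_{S-2}$ is contained in $\mathcal X_S$ and invariant under $\mathbf B$. Signals in $\mathbf D\mathcal Y$ are thus $S$-sparse in both dictionaries.

For $j=1,2$, let $\omega_j$ be the probability under $\Gamma$ that exactly $j$ of the first two entries are nonzero. Let $C_j$ be the conditional law of these two entries. Then $\omega_1+\omega_2\le2S/N\le\alpha/8$. Writing $\mathbf B\Gamma$ for the image measure, we have

$$\Gamma-\mathbf B\Gamma=\omega_1(C_1-\mathbf BC_1)\otimes\Gamma'+\omega_2(C_2-\mathbf BC_2)\otimes\Gamma'', \tag{18}$$

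where $\Gamma''$ is a probability measure on $\mathcal X_{S-2}$.

Suppose that $\Gamma'=M+R+E$, with $M$ carried by $\mathcal X_{S-2}$ and $\|M\|\le4$. Let $\nu$ be the right side of (18) with $M$ in place of $\Gamma'$. It is carried by $\mathcal Y$, and its positive and negative parts have equal mass, at most $\alpha/2$. For a probability measure $\Lambda$ on $\mathcal Y$, define

$$P_0\triangleq\beta\Gamma+\beta\nu^-+c\Lambda,\qquad P_1\triangleq\beta\,\mathbf B\Gamma+\beta\nu^++c\Lambda,$$

where $c\triangleq\alpha-\beta\|\nu^+\|\ge\alpha/2$.

If the $\mathbf a_i$ in (3) are drawn independently from suitable priors, the signals have law $\mathbf DP_0$ under the dictionary $\mathbf D$ and law $\mathbf DP_1$ under $\mathbf D\mathbf B$. Moreover,

$$P_0-P_1=\beta\omega_1(C_1-\mathbf BC_1)\otimes(R+E). \tag{19}$$

A test with both errors at most $1/4$ forces the two laws of the $n$ observations to have total variation distance at least $1/2$.

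### B. Proof of Theorem 2

Let $\bar\xi\triangleq\max\{1,\kappa\xi\}$ and $\bar\kappa\triangleq\bar\xi/\xi\ge\kappa$. Apply Lemma 4 to the amplitudes multiplied by $\bar\kappa$, with $m=S-1$ and $h=1/2$. Undoing the scaling and placing the entries at random decomposes $\Gamma'$. Take $\Lambda=\delta_{\mathbf 0}$.

For a fixed support $A$, the vector $\mathbf D_A\mathbf x_A+\mathbf w$ can be simulated from $\bar\kappa\mathbf x_A$ observed in unit white noise. To do so, multiply by $\mathbf D_A/\bar\kappa$ and add Gaussian noise with covariance $\mathbf I-\mathbf D_A\mathbf D_A^T/\bar\kappa^2$. Such a simulation does not increase the $L^1$ norm of a signed measure. By (19), the total variation distance for one observation is therefore at most

$$3\omega_1e^{-(S-1)/(150\bar\xi)}\le\tfrac38\,e^{-(S-1)/(150\bar\xi)}.$$

For $n$ observations it is at most $n$ times as large, and the theorem follows. ∎

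### C. Proof of the Lower Bound in Theorem 1

Let $\mathbf D=\mathbf I$, and let $\mathbf B$ rotate the first two coordinates by $\pi/4$. If $d(\mathbf V,\mathbf I)\le1/4$, every column of $\mathbf V$ is within $1/4$ of a signed coordinate vector. The first column of $\mathbf B$ has distance more than $3/4$ from all such vectors, so $d(\mathbf V,\mathbf B)>1/4$. A successful estimator thus provides a test.

Use Lemma 5, and write (19) as $R'+E'$. Since $2\omega_1\le1$,

$$\|R'\|\le e^{-(1-4\zeta)H},\qquad\|E'*\phi\|_1\le e^{-2H}.$$

Let $\mathbf x^\circ$ be a nearest point of $\mathcal Y$ to $\mathbf x$. Choose $\Lambda$ as the image of $|R'|/\|R'\|$ under $\mathbf x\mapsto\mathbf x^\circ$, or arbitrarily if $R'=0$. The Cauchy–Schwarz inequality gives

$$\int\frac{(R'*\phi)^2}{\Lambda*\phi}\le\|R'\|\iint\frac{\phi(\mathbf y-\mathbf x)^2}{\phi(\mathbf y-\mathbf x^\circ)}\,d\mathbf y\,d|R'|(\mathbf x)\le\|R'\|^2e^{9T^2}\le N^{18}\|R'\|^2 .$$

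Let $p_j\triangleq P_j*\phi$, so that $p_0+p_1\ge\alpha\,\Lambda*\phi$. Distinguishing whether $|R'*\phi|$ or $|E'*\phi|$ is larger, we obtain pointwise

$$\big(\sqrt{p_0}-\sqrt{p_1}\big)^2\le\frac{(p_0-p_1)^2}{p_0+p_1}\le\frac{4\,(R'*\phi)^2}{\alpha\,\Lambda*\phi}+2\,|E'*\phi| .$$

Consequently,

$$\int\big(\sqrt{p_0}-\sqrt{p_1}\big)^2\le\frac6\alpha\,N^{18}e^{-(2-8\zeta)H}.$$

The squared total variation distance for $n$ observations is at most $n$ times this integral. Hence $n\ge N^{-19}e^{(2-8\zeta)H}$ for large $N$. This completes the proof of Theorem 1. ∎

## VII. Conclusion

For orthonormal bases, and in the range (4), we found the exponent of the sample complexity of semirandom learning in Gaussian noise. It is twice the exponent of exact support recovery in the SSNM. An exactly unbiased estimating function attains it, so the bias constraint studied in [1] costs nothing at this scale. For general dictionaries with bounded $S$-column submatrices, we proved a lower bound exponential in $S/\max\{1,\xi\}$. A matching upper bound for overcomplete dictionaries, the exact exponent for $\xi<\log^2N$, and an efficient algorithm in the polynomial regime are not provided here.

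## References

[1] S. Schmutzhard, A. Jung, and F. Hlawatsch, "Minimum variance estimation for the sparse signal in noise model," in *Proc. IEEE ISIT*, 2011, pp. 124–128.

[2] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[4] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[5] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. ACM STOC*, 2015.

[6] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, 2020.

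[7] A. Jung, Y. C. Eldar, and N. Görtz, "On the minimax risk of dictionary learning," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] R. Gribonval, R. Jenatton, and F. Bach, "Sparse and spurious: Dictionary learning with noise and outliers," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] G.-J. Peng, "Honest physical-support inference after latent dictionary learning: Collision singularities and minimax resolution," arXiv:2607.16813, 2026.

[10] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

[11] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[12] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," in *Proc. IEEE FOCS*, 2018.

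[13] K. Usevich and I. Markovsky, "Adjusted least squares fitting of algebraic hypersurfaces," *Linear Algebra Appl.*, vol. 502, 2016.

[14] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[15] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, vol. 37, 2007.

[16] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer, 2003.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge, UK: Cambridge Univ. Press, 2018.
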